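\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\g}{\boldsymbol g}
\newcommand{\h}{\boldsymbol h}
\newcommand{\cZ}{\mathcal Z}
\begin{document}

\title{Minimax estimation and variable selection for the linear part of a high-dimensional partially linear single-index varying-coefficient model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}

\noindent
We determine, up to logarithmic factors, the minimax rate for the linear coefficients of a partially linear single-index varying-coefficient model with unknown design. The index involves $s$ of $p$ covariates, where $s\log p=n^{\alpha}$, $\alpha\le1-\nu$ and $p\ge\max(n,s^{2+\nu})$ for a fixed $\nu>0$. We assume tail and overlap conditions, boundedly many nonzero linear coefficients, and a fixed number of sufficiently smooth coefficient functions. Of these, $k\ge1$ satisfy a Wronskian condition, and the resulting stationary points lie inside the support of the design. For every $\alpha>1/2$ the rate is polynomially faster than the rate $s\log p/n$ of sparse linear regression. Its exponent is piecewise linear in $\alpha$, with three pieces for $k=1$ and $k+3$ pieces for $k\ge2$. As $k\to\infty$ and then $\alpha\to1$, it behaves like $\sqrt{1-\alpha}$ instead of $1-\alpha$. The same rate is the threshold for selecting the linear covariates. The estimator adapts to $s$, but uses exhaustive search.

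\section{Introduction}

We observe $n$ independent copies of $(Y,U,X,Z)$, where
\begin{equation}\label{model}
Y=\theta\T U+\g\T(\beta\T X)\bar Z+\varepsilon,\qquad \bar Z=(1,Z\T)\T .
\end{equation}
Here $U\in\mathbb R^d$, $X\in\mathbb R^p$ and $Z\in\mathbb R^q$. The vector $\theta$, the unit vector $\beta$ and the functions $\g=(g_0,\dots,g_q)\T$ are unknown. The model contains the partially linear single-index model of Carroll et al.\ (1997) \cite{CFGW} and the single-index varying-coefficient model of Xia and Li (1999) \cite{XL}.

Han, Xue and Xie (2024) \cite{HXX} proposed a SCAD procedure for (\ref{model}) and gave an oracle property, under which $\theta$ is estimated at the root-$n$ rate. Their motivation is high-dimensional data, but their asymptotics keep the dimensions and the nonzero coefficients fixed. If $\beta$ has $s$ nonzero entries among very many, and some are too small to be found, an error of order $\delta=(s\log p/n)^{1/2}$ remains in the index. This error may be correlated with $U$. We ask how well $\theta$ can then be estimated, and how large $\theta_j$ must be for $U_j$ to be selected.

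In sparse linear regression the answer is known. Debiasing, as in Zhang and Zhang (2014) \cite{ZZ}, gives the rate
\begin{equation}\label{old}
n^{-1/2}+s\log p/n=n^{-1/2}+\delta^2 .
\end{equation}
Cai and Guo (2017) \cite{CG} and Javanmard and Montanari (2018) \cite{JM} showed that this is optimal when the design is unknown and $p\ge s^{2+\nu}$. Lower bounds of the same second-order type were obtained in other settings by Bradic et al.\ (2019) \cite{BCNZ}, Balakrishnan et al.\ (2023) \cite{BKW} and Hu and Simchi-Levi (2026) \cite{HS}.

For high-dimensional index models, Alquier and Biau (2013) \cite{AB} bounded the prediction error, and Na et al.\ (2019) \cite{Na} estimated the indices when the density of $X$ is known. Root-$n$ inference was studied by Hirshberg and Wager (2018) \cite{HW}, Eftekhari et al.\ (2021) \cite{EBR}, Cui et al.\ (2024) \cite{CGZ} and Meza (2025) \cite{Me}. Higher-order orthogonal equations can give a bias below second order. Those of Mackey et al.\ (2018) \cite{MSZ} use an estimable regression for $U$ with a non-Gaussian residual, and those of Bonhomme et al.\ (2024) \cite{BJW} use a likelihood. We know of no earlier improvement on (\ref{old}) in model (\ref{model}) when neither $E(U\mid X,Z)$ nor the error law is modelled.

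In this paper we show that (\ref{old}) is not the minimax rate once the coefficient functions are nondegenerate, and we find that rate. The reason is geometric. Suppose that $k$ of the functions $g_1,\dots,g_q$ have derivatives with a nonsingular Wronskian matrix. Then for each $t$ there is a value $z$ at which the first $k$ derivatives of $t\mapsto\g\T(t)\bar z$ vanish. Observations near such a point are almost unaffected by an error in the index. We assume that these points lie inside the support of $Z$, that $q$ and the number of nonzero $\theta_j$ are bounded, that $\g$ has $3k+3$ bounded derivatives, and that tail and overlap conditions hold.

First, we construct an estimator that finds these observations, although both $\g$ and $\beta$ are unknown. Second, for $p\ge s^{2+\nu}$ we prove that no estimator does better by more than a logarithmic factor, even if $\g$ is known. Third, we deduce the threshold for selecting the components of $U$. For example, if $s\log p=n^{0.9}$, then $\delta=n^{-0.05}$ and (\ref{old}) is of order $n^{-0.1}$. With $k=4$ the minimax rate is $n^{-0.25}$, up to logarithms.

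Several ingredients are borrowed. Estimation from a thin set on which a nuisance term vanishes appears in Khan and Tamer (2010) \cite{KT} and, closest to our use, in the ``stayers'' of Graham and Powell (2012) \cite{GP}. Our last estimation step is a minimax linear, or balancing, estimator in the sense of Donoho (1994) \cite{Do} and Athey et al.\ (2018) \cite{AIW}. The lower bound combines the sparse mixture of \cite{CG}, a hidden non-Gaussian direction as in Diakonikolas et al.\ (2017) \cite{DKS}, and moment matching as in Lepski et al.\ (1999) \cite{LNS}. The new parts are the rate, the recursion that locates the thin sets (Lemma \ref{shrink}), and the confounder that proves optimality.

Section 2 states the results, Section 3 describes the estimator, and Section 4 tabulates the exponent. The regularity conditions and all proofs are in the Appendix.

\section{Minimax rate and variable selection}

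Write $T=\beta\T X$, $m(t,z)=\g\T(t)\bar z$ and $m_l=\partial^lm/\partial t^l$. Fix integers $1\le k\le q$ and constants $L\ge2$ and $\nu\in(0,1)$. Let $\mathcal P(s)$ be the class of laws that satisfy (\ref{model}) and conditions (C1)--(C5) in the Appendix. The dimensions may vary with $n$, subject to
\begin{equation}\label{dims}
s\ge2,\qquad s\log p\le n^{1-\nu},\qquad p\ge n,\qquad 1\le d\le n^L .
\end{equation}
Define $\alpha$ by $s\log p=n^\alpha$, and recall that $\delta=(s\log p/n)^{1/2}$. For $x>0$ put
\[
\pi(x)=\prod_{l=1}^k\min\Big(1,\frac{x}{\delta^l}\Big),\qquad
S(x)=\frac1{\sqrt{n\pi(x)}},\qquad
B(x)=x\min\Big\{1,\frac{\delta}{\sqrt{\pi(x)}}\Big\}.
\]

These quantities have a simple meaning. Keep the observations for which a change of size $\delta$ in the index moves $m$ by at most $x$. They form a fraction of order $\pi(x)$ of the sample, so the standard error is $S(x)$. The bias is at most $x$. Balancing $n\pi(x)$ observations against $\exp(Cn\delta^2)$ candidate indices multiplies this bound by $\delta/\sqrt{\pi(x)}$, which helps when that factor is below one. This suggests the rate
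\begin{equation}\label{tau}
\tau_n=\min_{\delta^{k+1}\le x\le\delta}\max\{S(x),B(x)\}.
\end{equation}

Lemma \ref{exponent} shows that $\tau_n=n^{-\rho_k(\alpha)}$, where
\[
\rho_1(\alpha)=\min\Big\{\frac12,\ \frac{3-2\alpha}4,\ \frac{5(1-\alpha)}4\Big\}
\]
and, for $k\ge2$,
\begin{equation}\label{rho}
\rho_k(\alpha)=
\begin{cases}
1/2, & \alpha\le1/2,\\
(3-2\alpha)/4, & 1/2\le\alpha\le2/3,\\
5(1-\alpha)/4, & 2/3\le\alpha\le\alpha_1,\\[2pt]
\dfrac{4+j(j+1)(1-\alpha)}{4(j+2)}, & \alpha_{j-1}\le\alpha\le\alpha_j,\quad j=2,\dots,k,\\[8pt]
(k+1)(1-\alpha)/2, & \alpha_k\le\alpha<1 .
\end{cases}
\end{equation}
The breakpoints are $\alpha_1=5/7$ and $\alpha_j=1-4/\{(j+1)(j+4)\}$ for $j\ge2$.

The first theorem shows that this rate is attained.

\begin{theorem}\label{upper}
Suppose that (\ref{dims}) holds. There are a constant $C$ and an estimator $\hat\theta$, which uses neither $s$ nor the law of the covariates, such that for all large $n$
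\[
\sup_{P\in\mathcal P(s)}P\big\{\|\hat\theta-\theta\|_\infty>C(\log n)^{k+2}\tau_n\big\}\le\frac{C\log n}n .
\]
\end{theorem}

The lower bound holds at individual coefficient functions. Let $\cZ$ be the ball of radius $R\ge3$ in (C3), and let $W(t)=(g_j^{(l)}(t))_{l,j=1}^k$ be the Wronskian matrix in (C5). We say that a fixed $\g$ has \emph{exact order} $k$ if the following hold:
\begin{itemize}
\item it meets the requirements of (C1) and (C5) for some $L$;
\item $W(t)$ is nonsingular on $[-3,3]$;
\item $m_1,\dots,m_{k+1}$ have no common zero on $[-3,3]\times\cZ$.
\end{itemize}
For an example, take $g_0(t)=t^{k+1}/(k+1)!$, $g_j(t)=t^j/j!$ for $1\le j\le k$, and $g_j=0$ for $j>k$, cut off smoothly outside $[-4,4]$. The point required in (C5) then has coordinates $(-t)^{k+1-j}/(k+1-j)!$ for $j\le k$ and zero otherwise, so its norm is below $2$.

\begin{theorem}\label{lower}
Suppose that (\ref{dims}) holds and $p\ge s^{2+\nu}$. Let $\g$ have exact order $k$, and let $L$ be sufficiently large. Let $\mathcal P_\vartheta$ consist of the laws in $\mathcal P(s)$ with this $\g$, with $\theta=\vartheta$, and with $N(0,1)$ errors independent of the covariates. There is $c>0$ such that, for $\tau=c\tau_n/\sqrt{\log n}$,
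\[
\inf_{\varphi}\Big\{\sup_{P\in\mathcal P_0}E_P\varphi+\sup_{P\in\mathcal P_{\tau e_1}}E_P(1-\varphi)\Big\}\longrightarrow1,
\]
where the infimum is over all tests and $e_1$ is the first coordinate vector. In particular,
\[
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P(s)}P\big(|\hat\theta_1-\theta_1|\ge\tau/2\big)\ge\frac12 .
\]
\end{theorem}

The two theorems also determine the signal strength needed for selection. Let $\mathcal P(s,b)$ be the part of $\mathcal P(s)$ in which every nonzero $|\theta_j|$ is at least $b$.

\begin{theorem}\label{select}
Put $b_n=(\log n)^{k+3}\tau_n$.

(i) Under the assumptions of Theorem \ref{upper}, the set $\{j:|\hat\theta_j|>b_n\}$ equals $\{j:\theta_j\ne0\}$ with probability tending to one, uniformly over $\mathcal P(s,2b_n)$.

(ii) Under the assumptions of Theorem \ref{lower}, every selection rule has maximal error probability at least $1/2-o(1)$ over $\mathcal P(s,c\tau_n/\sqrt{\log n})$.
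\end{theorem}

\begin{remark}
For $1/2<\alpha<1$ we have $1-\alpha<\rho_k(\alpha)<1/2$. Thus a root-$n$ oracle property cannot hold uniformly in the range of Theorem \ref{lower}, and yet (\ref{old}) is too pessimistic by a power of $n$. At the breakpoints, $\rho_k(\alpha_j)=2/(j+4)$ for $2\le j\le k$. Hence $\lim_{k\to\infty}\rho_k(\alpha)\sim\sqrt{1-\alpha}$ as $\alpha\to1$.
\end{remark}

\begin{remark}
Stationary points are needed for the gain. Suppose that (C5) is dropped and $m_1$ has no zero on $[-3,3]\times\cZ$. The proof of Theorem \ref{lower} then applies with $k=0$ and $\pi\equiv1$. It gives the lower bound (\ref{old}), up to the factor $\sqrt{\log n}$.
\end{remark}

\section{Algorithm}

Steps 1--3 treat $s$ as known, and Step 4 removes this assumption. In this section and in the proof of Theorem \ref{upper}, we replace $\delta$ by $n^{-1/4}$ if it is smaller. This leaves $\tau_n$ unchanged and preserves the inequality $s\log p\le n\delta^2$.

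Let $x_*$ be the smallest $x\in[\delta^{k+1},\delta]$ with $S(x)\le B(x)$. Put
\[
\lambda=\delta\log n,\qquad x_0=x_*(\log n)^{k+1},\qquad x_i=x_0\lambda^{-i/2},\quad i=1,\dots,2k+2 .
\]
Divide the interval $I$ of (C5) into bins $J$ with lengths in $[\delta,2\delta]$ and midpoints $t_J$. For a smooth $\h:\mathbb R\to\mathbb R^{q+1}$, define
\[
\Omega_{\h}(t,z)=\sum_{l=1}^k\lambda^l\big|\h^{(l)}(t)\T\bar z\big|,\qquad
K_J(\h,x)=\{z\in\cZ:\Omega_{\h}(t_J,z)\le2x\}.
\]
Thus $\Omega_{\h}$ measures the sensitivity of the regression function to the index, and $K_J$ is the set where this sensitivity is low.

Let $\mathcal N$ be a smallest set of triples $(\vartheta,b,\h)$ satisfying (C1) with the following property: for every $(\theta,\beta,\g)$ satisfying (C1), some member has
\begin{equation}\label{net}
\|\vartheta-\theta\|_1\le n^{-1},\qquad\|b-\beta\|\le n^{-1},\qquad\sup_{|t|\le\log n}\|\h(t)-\g(t)\|\le\delta^{k+2}.
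\end{equation}
Split the sample into $2k+4$ parts of nearly equal size, and discard the observations with $Z\notin\cZ$.

\medskip\noindent\textbf{Step 1}\quad On the first part, minimize the residual sum of squares over $\mathcal N$. Keep only the index estimate $\tilde\beta$, and put $\tilde T=\tilde\beta\T X$.

\medskip\noindent\textbf{Step 2}\quad Start from $\h=0$. For $i=2k+2,2k+1,\dots,1$, take a new part of the sample and put $K_J=K_J(\h,x_i)$. In each cell $\{\tilde T\in J,\ Z\in K_J\}$, fit $\vartheta\T U+\gamma\T\bar Z$ by least squares subject to $\|\vartheta\|_0\le L$. Call the estimate of $\gamma$ in that cell $\hat\gamma_J$. Then replace $\h$ by a function $\h'$ in the smoothness class $\mathcal G$ of (C1) that minimizes
\[
\max_J\ \sup_{z\in K_J}\big|\{\h'(t_J)-\hat\gamma_J\}\T\bar z\big|
\]
to within $x_i/n$.

\medskip\noindent\textbf{Step 3}\quad Put $K_J=K_J(\h,x_0)$. From the last part, keep the $N$ observations that fall in some cell, and let $J(i)$ be the bin of the $i$th. Let $\mathbf Y$ be their response vector and $\mathbf U$ their $N\times d$ matrix of linear covariates. Let $\mathcal V\subset\mathbb R^N$ be the space of vectors $(\gamma_{J(i)}\T\bar Z_i)_{i\le N}$, with arbitrary $\gamma_J$. Let $\mathcal D$ consist of the vectors
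\[
\big(\{\h'(b\T X_i)-\h'(t_{J(i)})\}\T\bar Z_i\big)_{i\le N},\qquad(\vartheta,b,\h')\in\mathcal N,
\]
with each entry clipped to $[-x_0,x_0]$. Estimate $\theta_j$ by $w_j\T\mathbf Y$, where $w_j$ minimizes
\begin{equation}\label{Phi}
\Phi_j(w)=\|w\|+\tau_n\|w\|_1+\|\mathbf U\T w-e_j\|_\infty+\max_{D\in\mathcal D}|w\T D|
\quad\text{over }w\perp\mathcal V .
\end{equation}

\medskip\noindent\textbf{Step 4}\quad Following Lepski (1990) \cite{Le}, run Steps 1--3 for each $s'\in\{2,4,8,\dots\}$ with $s'\log p\le2n^{1-\nu}$. Around each estimate draw the $\ell_\infty$ ball of radius $(\log n)^{k+2}\tau_n(s')$. Take the smallest $s'$ for which the balls of sparsity at least $s'$ have a common point, and let $\hat\theta$ be such a point.

\medskip
The searches over $\mathcal N$ are exhaustive. We make no claim about polynomial-time estimators.

\section{Numerical values of the exponent}

Table 1 evaluates $\rho_k(\alpha)$ from the formulas in Section 2; it is not a simulation. For $\alpha\le5/7$, one nondegenerate coefficient function gives the whole gain. Further functions help as the index becomes denser.

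\begin{table}[h]
\centering
\caption{The exponent $\rho$ in the rate $n^{-\rho}$ when $s\log p=n^\alpha$}
\begin{tabular}{cccccc}
\toprule
$\alpha$ & Rate (\ref{old}) & $k=1$ & $k=2$ & $k=4$ & $k=8$\\
\midrule
0.60 & 0.400 & 0.450 & 0.450 & 0.450 & 0.450\\
0.70 & 0.300 & 0.375 & 0.375 & 0.375 & 0.375\\
0.80 & 0.200 & 0.250 & 0.300 & 0.320 & 0.320\\
0.90 & 0.100 & 0.125 & 0.150 & 0.250 & 0.250\\
0.95 & 0.050 & 0.063 & 0.075 & 0.125 & 0.189\\
\bottomrule
\end{tabular}
\end{table}

\section*{Appendix. Proof of theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Besides $q,k,L,\nu$, fix an integer $r\ge3k+3$, a radius $R\ge3$, and a compact interval $I\subset[-1,1]$ of positive length. The estimator may use these quantities. Put $\cZ=\{z:\|z\|\le R\}$. Call $\xi$ $L$-sub-Gaussian if $E\exp(\xi^2/L^2)\le2$.

\medskip
(C1)\quad $\|\beta\|=1$, $\beta_1\ge1/L$, $\|\beta\|_0\le s$, $\|\theta\|_0\le L$ and $\|\theta\|_\infty\le L$. The function $\g$ belongs to the class $\mathcal G$ of maps $\mathbb R\to\mathbb R^{q+1}$ whose components have derivatives of orders $0,\dots,r$ bounded by $L$.

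(C2)\quad $\|U\|_\infty\le L$. For unit vectors $a$ of the appropriate dimension, $a\T X$ is $L$-sub-Gaussian, and $a\T\{U-E(U\mid X,Z)\}$ is $L$-sub-Gaussian given $(X,Z)$. Given $(U,X,Z)$, the error is centred and $L$-sub-Gaussian.

(C3)\quad The eigenvalues of $\mathrm{Cov}(U\mid X,Z)$ are at least $1/L$. On $\cZ$, the conditional law of $Z$ given $X$ has a density with values in $[1/L,L]$.

(C4)\quad For all orthonormal $a,b\in\mathbb R^p$, the pair $(a\T X,b\T X)$ has a density that is at least $1/L$ on the centred disc of radius $2$, and the density of $b\T X$ is at most $L$.

(C5)\quad After relabelling $g_1,\dots,g_q$ if necessary, the matrix $W(t)=(g_j^{(l)}(t))_{l,j=1}^k$ satisfies $\|W(t)^{-1}\|\le L$ on $I$. For each $t\in I$ there is $z^*(t)$ with $\|z^*(t)\|\le R-1$ and $m_l(t,z^*(t))=0$ for $l=1,\dots,k$.

\begin{remark}
Conditions (C2)--(C4) are tail and overlap conditions. They impose no smoothness or sparsity on the dependence among $U$, $X$ and $Z$, and they allow heteroscedastic errors. For analytic functions, $W$ is nonsingular on some interval exactly when $1,g_1,\dots,g_k$ are linearly independent. The equations for $z^*(t)$ are then linear and solvable, so the second part of (C5) only asks that a solution lie well inside $\cZ$. The estimator does not know which $k$ functions satisfy (C5), and the others may be zero. We have not tried to optimize the bound $r\ge3k+3$.
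\end{remark}

Below, $c$ and $C$ are positive constants that depend only on the fixed quantities, and $n$ is large. ``With high probability'' means with probability at least $1-C/n$, uniformly over $\mathcal P(s)$. We write $\zeta=(\log n)^{-1/2}$, and $\pi_\lambda$ denotes $\pi$ with $\delta$ replaced by $\lambda$.

\begin{lemma}\label{exponent}
The function $B$ is nondecreasing on $[\delta^{k+1},\infty)$, and $\tau_n=n^{-\rho_k(\alpha)}$. If $\delta\le n^{-1/4}$, then $\tau_n=n^{-1/2}$. If $\delta\ge n^{-1/4}$, then $x_*$ exists and
\begin{equation}\label{star}
\max\{n^{-1/2},\delta^{k+2},S(x_*)\}\le\tau_n=B(x_*)\le x_* .
\end{equation}
In that case $S(x_*)=\tau_n$ unless $x_*=\delta^{k+1}$.
\end{lemma}

\begin{proof}
Write $\delta=n^{-a}$ with $a=(1-\alpha)/2$, and $x=\delta^y$ with $1\le y\le k+1$. Then $\pi(x)=\delta^{v(y)}$ and $B(x)=\delta^{b(y)}$, where
\[
v(y)=\sum_{l=1}^k(y-l)_+,\qquad
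b(y)=y+\{1-v(y)/2\}_+=
\begin{cases}(y+3)/2,&y\le2,\\ \max(y,5/2),&y\ge2.\end{cases}
\]
Also $B(x)=\delta x$ for $x\ge\delta$. So $B$ is nondecreasing. The function $S$ is nonincreasing, both are continuous, $S(\delta)=n^{-1/2}$, and $B(\delta)=\delta^2$. Together with $\delta x\le B(x)\le x$, these facts give all assertions except the formula for $\alpha>1/2$.

The inequality $S(x)\le B(x)$ reads $v(y)+2b(y)\le1/a$. The left side equals $2y+2$ for $y\le5/2$. It equals $(j+2)y-j(j+1)/2$ for $y\ge5/2$ with $j\le y\le j+1$. Let $y_*$ be the largest $y\le k+1$ satisfying the inequality. Then $\tau_n=n^{-ab(y_*)}$, and solving for $y_*$ on each piece gives $\rho_k$.
\end{proof}

In Lemmas \ref{pilot}--\ref{round} we have $n^{-1/4}\le\delta\le n^{-c}$ and $s\log p\le n\delta^2$. From (\ref{star}) and the definition of $x_0$,
\begin{equation}\label{counts}
n\pi(x_*)\ge x_*^{-2}\ge\delta^{-2},\qquad x_0\ge\lambda^{k+1},\qquad\pi_\lambda(x)\ge\pi(x_*)\quad\text{for }x\ge x_0 .
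\end{equation}

\begin{lemma}\label{pilot}
We have $\log|\mathcal N|\le Cn\delta^2$. With high probability, $\|\tilde\beta-\beta\|\le C\delta$, and $|\tilde T_i-T_i|\le C\zeta\lambda$ for every observation outside the first part.
\end{lemma}

\begin{proof}
On a unit interval, a ball of $C^r$ has sup-norm entropy at most $Cu^{-1/r}$ at scale $u$; see \cite[Theorem 2.7.1]{VW}. Since $p\ge n$ and $\delta\ge n^{-1/4}$,
\[
\log|\mathcal N|\le C(s\log p+\delta^{-(k+2)/r}\log n)\le Cn\delta^2 .
\]

For a triple in $\mathcal N$, put $f=\{\vartheta\T U+\h\T(b\T X)\bar Z\}1(Z\in\cZ)$, and let $f_0$ correspond to the true triple. These functions are uniformly bounded. The excess loss $(f-f_0)^2-2\varepsilon(f-f_0)$ has mean $E(f-f_0)^2$. It satisfies Bernstein's moment condition with variance factor $CE(f-f_0)^2$ and scale $C$. So with high probability its sample mean is within $E(f-f_0)^2/2+C\delta^2$ of its mean, for every triple in $\mathcal N$.

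The triple in (\ref{net}) has $E(f-f_0)^2\le C\delta^2$, and therefore so does the minimizer $(\tilde\theta,\tilde\beta,\tilde\g)$. Here and in the next display, expectations are over a new observation. Conditioning on $(X,Z)$ and using (C3) gives $\|\tilde\theta-\theta\|\le C\delta$. As $\tilde\theta-\theta$ has at most $2L$ nonzero entries, $|(\tilde\theta-\theta)\T U|\le C\delta$. Conditioning on $X$ now gives
\begin{equation}\label{gclose}
E\|\tilde\g(\tilde\beta\T X)-\g(T)\|^2\le C\delta^2 .
\end{equation}

Write $\beta=\tilde\beta\cos\omega+a\sin\omega$ with $a$ a unit vector orthogonal to $\tilde\beta$, and fix $t_0\in I$. By (C5) and (C1), some $g_j$ has $|\dot g_j|\ge c$ on an interval of fixed length around $t_0$. In the coordinates $(u,v)=(\tilde\beta\T X,a\T X)$, restrict (\ref{gclose}) to a small square of fixed size centred at $t_0(\cos\omega,\sin\omega)$, and apply (C4). For each $u$, the variance of $g_j(u\cos\omega+v\sin\omega)$ over uniform $v$ is at least $c\sin^2\omega$, while $\tilde g_j(u)$ does not depend on $v$. Hence $|\sin\omega|\le C\delta$.

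Since $\|\tilde\beta-\beta\|\,\|\tilde\beta+\beta\|=2|\sin\omega|$ and $\|\tilde\beta+\beta\|\ge2/L$, we get $\|\tilde\beta-\beta\|\le C\delta$. The last claim follows from (C2) and a union bound, because $\zeta\lambda=\delta\sqrt{\log n}$.
\end{proof}

Call $\h$ \emph{accurate at level} $x$ if
\[
\Omega_{\h-\g}(t,z)\le\tfrac12\{\Omega_{\g}(t,z)+x\}\qquad\text{for all }t\in I,\ z\in\cZ .
\]

\begin{lemma}\label{cells}
Let $\h$ be accurate at a level $x\ge\lambda^{k+1}$, and put $K_J=K_J(\h,x)$. Define affine coordinates $u=u(z)$ by
\[
u_l=\frac{m_l(t_J,z)}{\min(1,x/\lambda^l)}\quad(l\le k),\qquad u_l=z_l-z_l^*(t_J)\quad(l>k).
\]

(i) $[-c,c]^q\subset u(K_J)\subset[-C,C]^q$, and $c\pi_\lambda(x)\le\mathrm{vol}(K_J)\le C\pi_\lambda(x)$.

(ii) If $z\in K_J$ and $|t-t_J|\le C\zeta\lambda$, then $|m(t,z)-m(t_J,z)|\le C'\zeta x$.
\end{lemma}

\begin{proof}
Accuracy and the triangle inequality give
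\[
\{z\in\cZ:\Omega_{\g}(t_J,z)\le x\}\subset K_J\subset\{z\in\cZ:\Omega_{\g}(t_J,z)\le5x\}.
\]
Without the denominators, $z\mapsto u$ sends $z^*(t_J)$ to zero. By (C1) and (C5), its linear part and the inverse of that part are bounded. It therefore maps $\cZ$ to a set lying between two centred cubes of fixed size. Since $\Omega_{\g}=\sum_{l\le k}\lambda^l|m_l|$, part (i) follows.

By Taylor's formula, the difference in (ii) is at most $C'\zeta\{\Omega_{\g}(t_J,z)+\lambda^{k+1}\}$, which proves (ii).
\end{proof}

The next lemma drives the recursion. It shows that knowing the values of the regression function on the sets of one level determines the sets of a much lower level.

\begin{lemma}\label{shrink}
In the setting of Lemma \ref{cells}, suppose that $\h'\in\mathcal G$ satisfies
\[
\sup_{z\in K_J}\big|\{\h'(t_J)-\g(t_J)\}\T\bar z\big|\le C\zeta x\qquad\text{for all }J .
\]
Then $\h'$ is accurate at level $\max(x\lambda^{1/2},\lambda^{k+1})$.
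\end{lemma}

\begin{proof}
For $t\in I$, the functions $1,m_1(t,\cdot),\dots,m_k(t,\cdot),z_{k+1},\dots,z_q$ form a basis of the affine functions of $z$. Expand
\begin{equation}\label{frame}
\{\h'(t)-\g(t)\}\T\bar z=a_0(t)+\sum_{l=1}^ka_l(t)m_l(t,z)+\sum_{l>k}a_l(t)z_l .
\end{equation}
By (C1) and (C5), each $a_l$ has bounded derivatives on $I$ up to order $r-k\ge2k+3$.

An affine function bounded by $C\zeta x$ on $[-c,c]^q$ has coefficients bounded by $C'\zeta x$. By Lemma \ref{cells}(i), therefore,
\[
|a_l(t_J)|\le C\zeta A_l,\qquad
A_l=\begin{cases}x+\lambda^l,&1\le l\le k,\\ x,&\text{otherwise.}\end{cases}
\]

Fix $t\in I$. Choose $2k+3$ bin midpoints within $C\lambda^{1/2}$ of $t$ and at least $\lambda^{1/2}$ apart. At these points, the Taylor polynomial of $a_l$ about $t$ of degree $2k+2$ is bounded by $C(\zeta A_l+\lambda^{k+3/2})\le C'\zeta A_l$. Lagrange interpolation then gives
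\[
|a_l^{(j)}(t)|\le C\zeta A_l\lambda^{-j/2},\qquad0\le j\le k .
\]

Differentiate (\ref{frame}) $i$ times, where $1\le i\le k$, and multiply by $\lambda^i$. Consider a term in which $j\le i$ derivatives fall on $a_l$. The part $x$ of $A_l$ contributes at most $C\zeta x\lambda^{i-j/2}\le C\zeta x\lambda^{1/2}$. For $1\le l\le k$, the part $\lambda^l$ contributes at most
\[
C\zeta\lambda^{j/2}\,\lambda^{l+i-j}|m_{l+i-j}(t,z)|\le C\zeta\{\Omega_{\g}(t,z)+\lambda^{k+1}\},
\]
because $1\le l+i-j\le2k\le r$. Summing gives
\[
\Omega_{\h'-\g}\le C\zeta\big(\Omega_{\g}+\lambda^{k+1}+x\lambda^{1/2}\big).
\]
Since $\zeta\to0$, the lemma follows.
\end{proof}

\begin{lemma}\label{round}
With high probability, the output of Step 2 is accurate at level $x_0$.
\end{lemma}

\begin{proof}
Since $x_{2k+2}\ge1$ and $\Omega_{\g}\le C\lambda$, the initial value $\h=0$ is accurate at level $x_{2k+2}$. Suppose that $\h$ is accurate at level $x=x_i$ with $i\ge1$. Condition on the parts of the sample already used, and fix a bin $J$.

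By (C4), the density of $\tilde T$ is bounded above and below on $I$. By (C3) and Lemma \ref{cells}(i), the cell has probability of order $\delta\pi_\lambda(x)$, and given the cell, $u(Z)$ has density at least $c$ on $[-c,c]^q$. From (\ref{counts}),
\[
n\delta\pi_\lambda(x)\ge\delta^{-1},\qquad
n\delta\pi_\lambda(x)x^2\ge n\pi(x_*)x_0^2\,\delta/\lambda\ge(\log n)^{2k+1}.
\]
So with high probability every cell count $N_J$ satisfies $N_J\ge c/\delta$ and $(\log n/N_J)^{1/2}\le C\zeta x$.

Reparametrize the regression with the vector $\Xi=(U\T,1,u(Z)\T)\T$, whose entries are bounded. Let $v=(a\T,b\T)\T$, where $a\in\mathbb R^d$ has at most $2L$ nonzero entries. Given the cell, $E(v\T\Xi)^2$ is at least $\|a\|^2/L$ by (C3). It is also at least $(c\|b\|-C\|a\|)_+^2$, and hence at least $c\|v\|^2$. By Hoeffding's inequality for the entries of the Gram matrix, the same lower bound holds for sample means, with high probability, for all such $v$ and all cells.

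In the cell, $Y=\theta\T U+m(t_J,Z)+\Delta+\varepsilon$, where $|\Delta|\le C\zeta x$ by Lemmas \ref{pilot} and \ref{cells}(ii). With high probability, each coordinate of the cell average of $\varepsilon\Xi$ is at most $C(\log n/N_J)^{1/2}\le C\zeta x$ in absolute value. Let $v$ be the error in the fitted coefficients. It has boundedly many nonzero entries, so comparing the residual sums of squares at the fit and at the truth gives $c\|v\|^2\le C\|v\|\zeta x$. Thus
\[
\sup_{z\in K_J}\big|\{\hat\gamma_J-\g(t_J)\}\T\bar z\big|\le C\zeta x\qquad\text{for all }J .
\]

Since $\g\in\mathcal G$ competes in the choice of $\h'$, the hypothesis of Lemma \ref{shrink} holds. So $\h'$ is accurate at level $x_{i-1}$. Induction over the $2k+2$ rounds completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
First let $s$ be known, and work on the events of Lemmas \ref{pilot} and \ref{round}. By (C3), (C4), Lemma \ref{cells}(i) and (\ref{counts}), with high probability
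\begin{equation}\label{N}
N\ge cn\pi(x_*)\ge c\delta^{-2},\qquad\dim\mathcal V\le C/\delta\le C\sqrt N .
\end{equation}

\textbf{Step 1}: We bound the error by the criterion (\ref{Phi}).

Put $\Delta_i=m(T_i,Z_i)-m(t_{J(i)},Z_i)$. Lemma \ref{cells}(ii) gives $|\Delta_i|\le x_0$. Hence, by (\ref{net}), (C2) and (\ref{star}), with high probability some $D\in\mathcal D$ satisfies
\[
\|\Delta-D\|_\infty\le C\big(\delta^{k+2}+n^{-1}\sqrt{\log n}\big)\le C\tau_n .
\]
Since $w_j\perp\mathcal V$,
\[
w_j\T\mathbf Y-\theta_j=(\mathbf U\T w_j-e_j)\T\theta+w_j\T D+w_j\T(\Delta-D)+w_j\T\boldsymbol\varepsilon .
\]
The weights do not depend on the responses in the last part, and $\|\theta\|_1\le L^2$. So with high probability
\begin{equation}\label{err}
|w_j\T\mathbf Y-\theta_j|\le C\sqrt{\log n}\;\Phi_j(w_j)\qquad\text{for all }j\le d .
\end{equation}

\textbf{Step 2}: We exhibit a weight vector with a small criterion.

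Condition on the earlier parts and on all $(X_i,Z_i)$ in the last part. This fixes $N$, $\mathcal V$ and $\mathcal D$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and put
\[
\eta_i=U_i-E(U_i\mid X_i,Z_i),\qquad
\Sigma=\frac1N\sum_{i=1}^N\mathrm{Cov}(U_i\mid X_i,Z_i),
\]
\[
\xi_i=e_j\T\Sigma^{-1}\eta_i,\qquad w=(\xi-\Pi\xi)/N .
\]
By (C2) and (C3), the $\xi_i$ are independent, centred and $C$-sub-Gaussian. The following bounds hold with high probability, simultaneously for all $j$.

First, $\|\xi\|^2\le CN$. Hence $\|w\|\le CN^{-1/2}$ and $\|w\|_1\le C$.

Second, $N^{-1}\mathbf U\T\xi$ has mean $e_j$, and is within $C(\log n/N)^{1/2}$ of it in each coordinate. Write a column of $\mathbf U$ as $\mu+\eta'$, where $\mu$ is its conditional mean. Then $|\mu\T\Pi\xi|\le C(N\log n)^{1/2}$. Expanding in an orthonormal basis of $\mathcal V$ gives
\[
|\eta'^{\,\mathrm T}\Pi\xi|\le\|\Pi\eta'\|\,\|\Pi\xi\|\le C\dim\mathcal V\,\log n .
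\]
By (\ref{N}), it follows that $\|\mathbf U\T w-e_j\|_\infty\le CN^{-1/2}\log n$.

Third, each $D\in\mathcal D$ has $\|D-\Pi D\|\le x_0\sqrt N$. So $w\T D$ is $Cx_0N^{-1/2}$-sub-Gaussian. We also have $|w\T D|\le x_0\|w\|_1$. Since $\log|\mathcal D|\le Cn\delta^2$,
\[
\max_{D\in\mathcal D}|w\T D|\le Cx_0\min\{1,\delta(n/N)^{1/2}\}\le C(\log n)^{k+1}B(x_*).
\]

By (\ref{star}) and (\ref{N}), $N^{-1/2}\le C\tau_n$ and $B(x_*)=\tau_n$. Therefore $\Phi_j(w_j)\le\Phi_j(w)\le C(\log n)^{k+1}\tau_n$. By (\ref{err}), the estimator with known $s$ has $\ell_\infty$ error at most $(\log n)^{k+2}\tau_n$ with high probability.

\textbf{Step 3}: We remove the knowledge of $s$.

Let $s'$ be the power of two in $[s,2s)$. The classes $\mathcal P(s)$ increase with $s$. So the bound just proved, with $\nu/2$ in place of $\nu$, applies to every sparsity at least $s'$ used by the algorithm. With probability at least $1-C\log n/n$, all the corresponding balls contain $\theta$. Then $\hat\theta$ and $\theta$ both lie in the ball for $s'$. Since $\rho_k$ is Lipschitz, $\tau_n(s')\le C\tau_n(s)$, and the theorem follows.
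\end{proof}

For the lower bound we need to know when a sparse direction of $X$ cannot be detected.

\begin{lemma}\label{hide}
Let $Q$ be the law of a random element $O$. Let $\kappa(h,o)\ge0$ satisfy $E\kappa(H,o)=1$ for every $o$, where $H\sim N(0,1)$. Put $\chi^2=E\{\kappa(H,O)-1\}^2$, with $H$ and $O$ independent. For $A\subset\{1,\dots,p-1\}$ with $|A|=s-1$, put $\xi_A=1_A/\sqrt{s-1}$. Let $P_A$ have density $\kappa(\xi_A\T x,o)$ with respect to $\bar Q=N(0,\mathbf I_{p-1})\otimes Q$.

Suppose that $p\to\infty$, $p\ge s^{2+\nu}$ and
\[
\chi^2\le\frac{\nu}{4(2+\nu)}\,\frac{s\log p}n .
\]
Then the total variation distance between $\bar Q^n$ and the uniform mixture of the laws $P_A^n$ tends to zero.
\end{lemma}

\begin{proof}
Expanding $\kappa(\cdot,o)$ in Hermite polynomials gives
\[
E_{\bar Q}\Big(\frac{dP_A}{d\bar Q}\frac{dP_{A'}}{d\bar Q}\Big)\le1+(\xi_A\T\xi_{A'})\chi^2 .
\]
For independent uniform $A$ and $A'$, the overlap $|A\cap A'|$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial law; see Hoeffding (1963) \cite[Theorem 4]{Ho}. So the second moment of the mixture likelihood ratio is at most
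\[
E\exp\Big(\frac{n\chi^2|A\cap A'|}{s-1}\Big)
\le\exp\Big\{\frac{(s-1)^2}{p-1}e^{n\chi^2/(s-1)}\Big\}
\le\exp\big\{2p^{-\nu/(4+2\nu)}\big\}.
\]
This tends to one, which proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Here $\delta=(s\log p/n)^{1/2}$, and constants may depend on $\g$. Put $\sigma=c_0\delta$ and $\tau=c_1\tau_n/\sqrt{\log n}$. We choose $c_0\in(0,1)$ small, and then $c_1$ small.

Let $V=(T_*,U,Z)$ have independent components, uniform on $[-3,3]$, $\{-1,1\}^d$ and $\cZ$ respectively. The index will be $T=T_*+\sigma H$, where $H$ lies along a hidden sparse direction. Under $\theta=0$, $H$ is standard normal and independent of $V$. Under $\theta=\tau e_1$, we alter its conditional law so as to cancel the term $\tau U_1$ wherever $m$ is sensitive enough to the index.

\textbf{Step 1}: We choose the set on which to cancel.

Put $\Gamma=\max_{1\le l\le k+1}\sigma^l|m_l(T_*,Z)|$. Since $\g$ has exact order $k$, we have $c\sigma^{k+1}\le\Gamma\le C\sigma$. Given $T_*$, the vector $(m_1,\dots,m_k)$ is bounded and has a bounded density. Hence $P(\Gamma\le x)\le C_0\pi(x)$ for all $x>0$. Here and below, $C_0$ denotes constants that may depend on $c_0$ but not on $c_1$.

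If $\delta<n^{-1/4}$, let $\mathcal E$ be empty. Otherwise let $\mathcal E$ be the whole space if $x_*=\delta^{k+1}$, and let $\mathcal E=\{\Gamma>x_*\}$ if $x_*>\delta^{k+1}$. We claim that
\begin{equation}\label{three}
\tau_n\le C_0\Gamma\ \text{ on }\mathcal E,\qquad
n\tau_n^2P(\mathcal E^c)\le C_0,\qquad
\tau_n^2E(\Gamma^{-2}1_{\mathcal E})\le C_0\delta^2\log n .
\end{equation}
The first two follow from Lemma \ref{exponent}, since $x_*\le C_0\Gamma$ on $\mathcal E$. For the third, a dyadic decomposition bounds $E(\Gamma^{-2}1_{\mathcal E})$ by $C_0\sum\pi(x)/x^2$, summed over $O(\log n)$ values $x=2^ix_*$ with $i\ge0$. Each of these satisfies $\tau_n\le B(x)\le x\delta/\sqrt{\pi(x)}$, which proves the claim.

\textbf{Step 2}: We construct the two laws.

Fix $V\in\mathcal E$, and put
\[
M(h)=\{m(T_*+\sigma h,Z)-m(T_*,Z)\}/\Gamma,\qquad u=\tau U_1/\Gamma .
\]
By (\ref{three}), $u\to0$ uniformly. By Taylor's formula,
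\[
M(h)=\sum_{l=1}^{k+1}a_l\frac{h^l}{l!}+O(\sigma|h|^{k+2}),\qquad\max_l|a_l|=1 .
\]
These polynomials form a compact family, and none is constant. Let $n_0=\lceil4/\nu\rceil$ and $H\sim N(0,1)$. It follows that the matrix
\[
\big(E\{M(H)^{i+j}1(|H|\le1)\}\big)_{i,j=0}^{n_0}
\]
has a uniformly bounded inverse, and that each moment of $M(H)$ is uniformly bounded. We can therefore solve for a function $\psi_V(h)=1(|h|\le1)\sum_{i=0}^{n_0}b_iM(h)^i$ with
\begin{equation}\label{match}
E\big[\{1+\psi_V(H)\}M(H)^j\big]=E\{M(H)-u\}^j,\quad0\le j\le n_0,
\qquad\|\psi_V\|_\infty\le C|u|\le\tfrac12 .
\end{equation}
Put $\psi_V=0$ for $V\notin\mathcal E$. The case $j=0$ shows that $1+\psi_V$ is a density with respect to $N(0,1)$.

Under hypothesis $0$, let $\theta=0$ and $H\mid V\sim N(0,1)$. Under hypothesis $1$, let $\theta=\tau e_1$ and let $H\mid V$ have density $1+\psi_V$ with respect to $N(0,1)$. For $A$ as in Lemma \ref{hide}, put
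\[
X_1=T_*/\sqrt{1-\sigma^2},\qquad(X_2,\dots,X_p)\T=H\xi_A+G,\qquad
\beta=(\sqrt{1-\sigma^2},\sigma\xi_A\T)\T,
\]
where $G$ is an independent standard Gaussian vector on $\xi_A^\perp$. Then $\beta\T X=T_*+\sigma H$. Generate $Y$ from (\ref{model}) with an independent $N(0,1)$ error, and call the resulting laws $P_{0,A}$ and $P_{1,A}$.

We check that they lie in $\mathcal P(s)$ when $L$ is large. Conditions (C1) and (C5) are immediate. The covariates have a density in $[1/2,3/2]$ with respect to their product law under hypothesis $0$, and this density involves $U$ only through $U_1$. This gives (C3) and the conditions on $U$ in (C2).

With respect to $N(0,\mathbf I_p)$, the density of $X$ is at most $C$, and it is at least $c$ on $\{|x_1|\le3\}$. The upper bound gives the condition on $X$ in (C2) and the upper bound in (C4). Under $N(0,\mathbf I_p)$, the event $|X_1|\le3$ has conditional probability at least $1/2$ given any two-dimensional projection of norm at most $2$. This gives the lower bound in (C4).

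\textbf{Step 3}: We show that $O=(V,Y)$ does not separate the hypotheses.

Let $Q_0$ and $Q_1$ be its two laws. They do not depend on $A$, and they give $V$ the same law. Given $V\in\mathcal E$, the variable $Y-m(T_*,Z)$ equals $\Gamma M(H)+\varepsilon$ under hypothesis $0$, and $\Gamma\{M(H)+u\}+\varepsilon$ under hypothesis $1$. By (\ref{match}), the two mixing laws have the same first $n_0$ moments. Expanding the shifted normal density in $L_1$ to order $n_0$ bounds the conditional total variation distance by $C\sigma^{n_0+1}\le Cn^{-2}$.

Given $V\notin\mathcal E$, the laws are normal location mixtures that differ by a shift of size $\tau$. By convexity, their squared Hellinger distance is at most $\tau^2$. So, by (\ref{three}), $n$ times the squared Hellinger distance between $Q_0$ and $Q_1$ is at most
\[
C/n+n\tau^2P(\mathcal E^c)\longrightarrow0 .
\]
Hence the total variation distance between $Q_0^n$ and $Q_1^n$ tends to zero.

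\textbf{Step 4}: We show that $X_2,\dots,X_p$ do not help.

Fix a hypothesis, and take $\psi_V=0$ under hypothesis $0$. Let $E_*$ refer to the law under which $V$, $H$ and $e=Y-m(T_*,Z)$ are independent, with $H$ and $e$ standard normal. The density of $(H,O)$ with respect to this law is
\[
\Lambda=\{1+\psi_V(H)\}\exp(e\mu-\mu^2/2),\qquad
\mu=\theta\T U+m(T_*+\sigma H,Z)-m(T_*,Z).
\]
The variable $\mu$ is bounded. Since $\tau\le\sigma$ for large $n$, we also have $|\mu|\le C\sigma(1+|H|)$.

Let $E_H$ denote integration over $H\sim N(0,1)$. The laws $P_{i,A}$ have the form in Lemma \ref{hide}, with $Q=Q_i$ and $\kappa=\Lambda/E_H\Lambda$. Apply Jensen's inequality, and then the Cauchy--Schwarz inequality given $V$:
\begin{align*}
\chi^2=E_*\frac{\mathrm{Var}_H\Lambda}{E_H\Lambda}
&\le E_*\Big[E_*\{(\Lambda-1)^4\mid V\}^{1/2}\,E_*(\Lambda^{-2}\mid V)^{1/2}\Big]\\
&\le C\sigma^2+CE\|\psi_V\|_\infty^2\le(Cc_0^2+C_0c_1^2)\,\delta^2 .
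\end{align*}
The last inequality uses (\ref{three}) and (\ref{match}), and $C$ does not depend on $c_0$. So Lemma \ref{hide} applies once $c_0$ and then $c_1$ are small enough.

Thus, for $i=0,1$, the mixture of the laws $P_{i,A}^n$ is within $o(1)$ of $\{N(0,\mathbf I_{p-1})\otimes Q_i\}^n$ in total variation. By Step 3 the two mixtures are within $o(1)$ of each other. This proves the testing bound. Applying it to the test $1(\hat\theta_1>\tau/2)$ gives the estimation bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{select}}]
(i) By Theorem \ref{upper}, $\|\hat\theta-\theta\|_\infty<b_n$ with probability tending to one, uniformly over the class. On this event, $|\hat\theta_j|>b_n$ exactly when $\theta_j\ne0$.

(ii) Both $\mathcal P_0$ and $\mathcal P_{\tau e_1}$ lie in $\mathcal P(s,\tau)$. Apply Theorem \ref{lower} to the test that rejects when $U_1$ is selected.
\end{proof}

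\end{document}
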